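\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mcal}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem*{defin*}{Definition}
\allowdisplaybreaks

\begin{document}

\title{Communication vs Recomputation:\\ how the map function shapes the trade-off curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known communication-computation trade-off for coded MapReduce charges as much for recomputing an intermediate value as for computing it the first time. In this paper, we let the trade-off depend on the map function. A map task is an arbitrary function of the random outcomes of elementary steps, tasks are i.i.d., every step is executed at least once, and servers may interleave steps and broadcasts. Our main result is a single-letter formula that gives the optimal communication load within a factor of $2$, for every map function, replication factor and computation budget. It assumes many files, independent steps, and that the broadcasts determine which steps each server uses for decoding. Without the last two assumptions, we give a necessary and sufficient condition for the coding gain to be unbounded at bounded computation overhead, and show that any positive overhead then suffices. We evaluate the formula for linear maps on uniform data. For indivisible values with any distribution, we find the optimal load in closed form, up to constant factors when the overhead is bounded away from zero.
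\end{abstract}

\section{Introduction}
Coded distributed computing (CDC)~\cite{LMYA} reduces the traffic in a MapReduce cluster by having several servers compute the same intermediate values. Ezzeldin, Karmoose and Fragouli~\cite{EKF} pointed out that storing a file does not oblige a server to compute everything from it. Motivated by expensive tasks on weak devices, they asked for the least communication that a given computation budget allows. They bounded it by a linear program for instantly decodable XOR schemes, and Yan, Yang and Wigger~\cite{YYW} showed that the resulting curve is optimal for all shuffling schemes in their model. The curve is inverse-linear: dividing the traffic by $g$ requires computing each shuffled value $g$ times. For expensive tasks this is a discouraging answer.

Our starting point is that this answer ignores what is being computed. In these works the computations are fixed before any data is seen, and a fraction of a value always costs the same fraction of a computation. But once one server has done a task, a few bits from it may let the others redo the task cheaply.

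A small example shows the effect. Suppose that a task evaluates $1024$ candidates and returns the $10^4$-bit uniform payload of the best one, and that each file is stored at $10$ servers. One server does the task and broadcasts the $10$-bit index of the winner. The other nine evaluate only that candidate, and the cluster shuffles as in CDC. This uses $1010$ bits per value and less than $1\%$ extra computation. At that budget, the curve in~\cite{EKF,YYW} gives more than $9900$ bits. For other map functions, hints like this one are of little use. What, then, is the trade-off for a given map function?

Our first and main contribution answers this question within a factor of $2$ (Theorem~\ref{thm:main}). We describe a task as an arbitrary function of independent elementary steps, and define a quantity $\Phi$ that involves a single task only. A scheme made of hints, partial recomputation and instantly decodable XORs achieves load $\Phi$ when there are many files. No scheme achieves less than $\Phi/2$, provided that the broadcasts determine which steps each server uses for decoding. This lower bound allows any file placement, nonlinear codes, any number of rounds, and adaptive computation at the transmitters.

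Our second contribution concerns dependent steps and decoders that adapt privately. Our bounds here are looser, but they determine exactly when the coding gain can be unbounded at bounded overhead (Corollary~\ref{cor:free}). This happens if and only if a value can be recovered from a small fraction of the steps and a message much shorter than the value.

Finally, we derive explicit curves. For linear maps on uniform data, $\Phi$ is a linear program that contains the one in~\cite{EKF}. For indivisible values, we give a closed form for every distribution, valid for all schemes up to a factor that depends only on the overhead (Theorem~\ref{thm:closed}). For instance, a match that occurs with a small probability $\rho$ costs $\ln\ln(1/\rho)+O(1)$ nats at any fixed positive overhead, given enough storage. It costs $\Omega(\ln(1/\rho))$ if the computations are fixed in advance.

\noindent{\bf Related Work.}
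The closest works are~\cite{LMYA,EKF,YYW}. Linearly dependent values and values of unequal sizes are studied in~\cite{Horii,FLCD}, with a Map phase that precedes all communication. Side information that a decoder buys after hearing the encoder was introduced by Permuter and Weissman~\cite{PW}, and extended to multi-terminal settings in, e.g.,~\cite{CAW}. The function $\Gamma$ of Section~\ref{sec:tradeoff} is their lossless rate with decision trees as actions, and Proposition~\ref{prop:sum} is in the spirit of results on adaptive actions~\cite{CM,Sim}. Our setting differs in that a server cannot observe the values it needs at all, and buys side information only to cancel values meant for others.

Our scheme combines layered Wyner--Ziv coding~\cite{WZ,SM} with the multicasts of~\cite{LMYA}, and the hint for rare matches is the covering of~\cite{LMW}. The main lower bound builds on the chain-rule proof of Shearer's inequality (see~\cite{MT}). The other lower bounds use the sampling argument known from Yao's box problem~\cite{Yao}, and the acyclic bound of index coding~\cite{BBJK} averaged over orders as in~\cite{YMA}.

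\section{System Model}
\noindent{\bf Notation.} We write $[a:b]$ for $\{a,\dots,b\}$ and $W_{\mcal S}$ for the coordinates of $W$ in a set $\mcal S$. Information is measured in nats, so that a transmitted bit counts as $\ln 2$.

\medskip
\noindent{\bf MapReduce framework.}
There are $K$ servers, $N$ files and $Q$ output functions, and each server is the reducer of $Q/K$ functions. Each pair of a function and a file is a \emph{task}. A task has $m$ \emph{steps}, whose outcomes $W=(W_1,\dots,W_m)$ have a law $\mu$ on a finite set, independently across tasks. Its intermediate value is $V=f(W)$, where the \emph{map function} $f$ is arbitrary. We write $H=H(V)$ and assume $H>0$. We say that the steps are \emph{independent} if $\mu$ is a product law. A scheme has three phases.

\noindent 1) {\em Placement Phase:} Each file is stored at $r$ servers, where $r\in[1:K-1]$. A task is \emph{local} if its reducer stores its file, and \emph{remote} otherwise. There are $M=(1-r/K)NQ$ remote tasks.

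\noindent 2) {\em Map and Shuffle Phase:} A server can execute any step of a task whose file it stores, and then learns the outcome. It has no other access to the files. The servers share a finite random string $\omega$, independent of the outcomes. At each moment, $\omega$ and the bits broadcast so far determine either that the phase ends or which server acts next. That server executes steps, chosen adaptively from what it knows, and broadcasts a bit. The phase has bounded length, and we call its bits the \emph{transcript}.

\noindent 3) {\em Reduce Phase:} Each server may adaptively execute more steps. It must then output, without error, the values of all tasks for which it is the reducer.

As in~\cite{EKF}, every computation is carried out somewhere: each step is executed by at least one server.

A scheme has \emph{scheduled decoding} if $\omega$ and the transcript determine, for each server $k$, a set $\mcal A_k$ of steps that it executes, and its outputs are a function of $\omega$, the transcript and the outcomes in $\mcal A_k$. The steps that a server uses to form its transmissions are not restricted.

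\begin{rem}
The whole computations of~\cite{EKF,YYW} correspond to $m=1$ and a uniform $V=W$. The partial computations of~\cite{EKF} correspond to $V=W$ consisting of $m$ uniform bits. All schemes in those works have scheduled decoding.
\end{rem}

\noindent{\bf Performance metrics.}
Besides the load redundancy $r$, we use two metrics, both normalized per remote task.

\noindent$\bullet$ {\em Computation Overhead.} Let $C_{total}$ be the expected number of steps executed by all servers, divided by $m$. A scheme has overhead at most $t$ if $C_{total}\le NQ+tM$.

\noindent$\bullet$ {\em Communication Load.} The load $L$ is the expected length of the transcript in nats, divided by $M$. Separate compression gives $L=H$, so we call $H/L$ the \emph{coding gain}.

Let $L^\star(r,t)$ be the infimum of $L$ over all $N$, all placements and all schemes with overhead at most $t$. Let $L^\star_s(r,t)\ge L^\star(r,t)$ be the infimum under scheduled decoding.

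In the lower bounds, $X$ consists of $\omega$, the outcomes of the local tasks and the transcript, while $\mathbf W$ consists of the outcomes of the remote tasks. The transcript is prefix-free given $\omega$, so
\begin{equation}\label{eq:info}
I(\mathbf W;X)\le H(\text{transcript}\mid\omega)\le ML .
\end{equation}

\section{On the relation between hints and recomputation}
In the example, the index told the other servers what to recompute, and the payload was then multicast. In general, different parts of a value have different recomputation costs and deserve different multicast gains. We therefore use a hint $U$ and one layer $Z_g$ for each gain $g$.

\begin{defin*}
A \emph{plan} consists of finite random variables $U$ and $Z=(Z_1,\dots,Z_r)$, jointly distributed with $W\sim\mu$, and sets $\mcal E_r\subseteq\dots\subseteq\mcal E_2\subseteq[1:m]$ determined by $U$, such that $f(W)$ is a function of $(U,Z)$. Let
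\[
Y_g=W_{\mcal E_g},\qquad a_g=I(Y_g;Z_g\mid U,Z_{g+1},\dots,Z_r).
\]
The \emph{cost} of the plan is $\frac1m\sum_{g=2}^r\E|\mcal E_g|$, and its \emph{rate} is
\begin{equation}\label{eq:rate}
R=I(W;U,Z)-\sum_{g=2}^r\Big(1-\frac1g\Big)a_g .
\end{equation}
We let $\Phi(r,t)$ be the infimum of $R$ over plans of cost at most $t$.
\end{defin*}

Note that $\Phi$ does not depend on $K$, $N$ or $Q$. Choosing among plans at random, independently of $W$, and including the choice in $U$ averages their rates and their costs.

We also use \emph{tree plans}. Here $U$ determines a decision tree on the steps, the sets $\mcal E_r\subseteq\dots\subseteq\mcal E_2$ are the steps it has executed at successive stopping times, and $Y_g$ lists the steps in $\mcal E_g$ with their outcomes. Rate and cost are defined as before.

\medskip
\noindent{\bf Hinted CDC (H-CDC).}
Fix a plan or a tree plan, and $\delta>0$. Put $Z_{r+1}=U$, $a_1=a_{r+1}=0$, and $b_g=I(W;Z_g\mid Z_{g+1},\dots,Z_{r+1})$ for $g\in[1:r+1]$. Then $a_g\le b_g$ and $\sum_g b_g=I(W;U,Z)$. The scheme operates as follows.

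\noindent 1) {\em Placement:} Each ordered tuple $(j_1,\dots,j_r)$ of distinct servers stores its own $\eta$ files. Local tasks are done by their reducers. For $k$ outside the tuple, the \emph{batch} $(k,j_1,\dots,j_r)$ consists of the $B=\eta Q/K$ tasks on these files whose reducer is $k$. We call $j_1$ the \emph{lead} of the batch.

\noindent 2) {\em Description:} The lead executes the whole batch and obtains a sequence $\mathbf w$ of $B$ outcome vectors. It draws $(U,Z)$ for each task from the plan and broadcasts the resulting joint type $\hat P$, using $O(\log B)$ bits. It then chooses sequences $\mathbf z_{r+1},\dots,\mathbf z_1$ in this order. Let $\mathbf s$ denote those chosen before $\mathbf z_g$. We say that sequences \emph{match} if their joint type is the corresponding marginal of $\hat P$.

For each $(\hat P,\mathbf s)$, the string $\omega$ supplies a list of $\lceil e^{B(b_g+\delta)}\rceil$ independent sequences, uniform among those that match $\mathbf s$. The list is cut into consecutive \emph{bins} of $\lceil e^{B(a_g-\delta)}\rceil$ entries. The lead takes as $\mathbf z_g$ the first entry that matches $(\mathbf w,\mathbf s)$, and \emph{fails} if there is none. For $g\in[2:r]$, it also fails if another entry of the same bin matches $(\mathbf y_g,\mathbf s)$, where $\mathbf y_g$ is the sequence of values of $Y_g$ given by $\mathbf w$ and $\mathbf z_{r+1}$.

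\noindent 3) {\em Hints:} Each lead announces whether it failed. If any did, the leads send all remote values uncoded and the scheme ends. Otherwise, they broadcast the bin number of every $\mathbf z_g$. Bins are singletons for $g=r+1$, so all servers learn $\mathbf z_{r+1}$.

\noindent 4) {\em Recomputation:} For $h\in[2:r]$, server $j_h$ executes the steps $\mcal E_h$ of each task in the batch. It then knows $\mathbf y_r,\dots,\mathbf y_h$, and identifies $\mathbf z_r,\dots,\mathbf z_h$ in turn inside their bins. Hence $j_1,\dots,j_g$ all know the position of $\mathbf z_g$ in its bin.

\noindent 5) {\em Multicast:} For $g\in[2:r]$, group the batches into orbits under cyclic rotation of $(k,j_2,\dots,j_g)$, with the other indices fixed. An orbit has $g$ batches and a single lead, which broadcasts the XOR of the $g$ positions of their sequences $\mathbf z_g$.

\begin{prop}\label{prop:ach}
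For any $\mu$ and $f$, we have $L^\star_s(r,t)\le\Phi(r,t)$. Moreover, $L^\star(r,t)$ is at most the rate of any tree plan of cost at most $t$.
\end{prop}
\begin{proof}
In an orbit, each of the $g$ rotated servers is the reducer of one batch, and is some $j_h$ with $h\le g$ in all the others. It can therefore extract its own position from the XOR. The reducer of a batch thus recovers $\mathbf z_{r+1},\dots,\mathbf z_1$ in turn. These match $\mathbf w$, and the support of $\hat P$ lies in that of the plan, so they determine all $B$ values without error. For a plan, the steps used in decoding are the local ones and the sets $\mcal E_h$, which are public. Hence decoding is scheduled.

Without a failure, the number of repeated steps in a batch is $B\sum_g\E_{\hat P}|\mcal E_g|$, and with a failure it is zero. The mean of $\hat P$ is the law of the plan, so the overhead is at most $t$.

Now let $B\to\infty$. With probability tending to one, the values $\hat a_g,\hat b_g$ computed under $\hat P$ are within $\delta/2$ of $a_g,b_g$. A conditional type class has size $e^{B\hat H+O(\log B)}$, where $\hat H$ is the corresponding conditional entropy~\cite[Ch.~2]{CK}. So an entry matches $(\mathbf w,\mathbf s)$ with probability $e^{-B\hat b_g+O(\log B)}$, and matches $(\mathbf y_g,\mathbf s)$ with probability $e^{-B\hat a_g+O(\log B)}$. The first estimate shows that $\mathbf z_g$ exists with probability tending to one. Given its index, the other entries are independent, and the earlier ones are conditioned not to match $(\mathbf w,\mathbf s)$. This only lowers their chance to match $(\mathbf y_g,\mathbf s)$. The bin has fewer than $e^{B(a_g-\delta)}$ other entries, so the second kind of failure also has vanishing probability.

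The number of batches is fixed, so failures add $o(1)$ to the load. A bin number takes at most $B(b_g-a_g+2\delta)+O(1)$ nats, and a position takes at most $Ba_g+O(1)$. Therefore
\[
L\le\sum_{g=1}^{r+1}\Big(b_g-a_g+2\delta+\frac{a_g}{g}\Big)+o(1),
\]
which equals $R+2(r+1)\delta+o(1)$. Finally, let $\delta\to0$.
\end{proof}

\section{A Trade-off for General Map Functions}\label{sec:tradeoff}
H-CDC sends its hints uncoded, uses a fixed number of rounds, and combines batches only through XORs. How much could a more elaborate scheme gain? Our main result is that, with independent steps and scheduled decoding, it gains at most a factor of $2$ at the same storage and the same budget.

\begin{thm}\label{thm:main}
If the steps are independent, then for every map function $f$, every $r\in[1:K-1]$ and every $t\ge0$,
\[
\tfrac12\,\Phi(r,t)\le L^\star_s(r,t)\le\Phi(r,t).
\]
\end{thm}

\noindent{\bf Lower bound under scheduled decoding.}
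Fix any $N$, any placement, and a scheme with scheduled decoding, load $L$ and overhead at most $t$. We will extract a plan from it. The layers of this plan will be the side information of one reducer, sorted by the number of servers that use it.

From now on we consider only steps of remote tasks, and we restrict the sets $\mcal A_k$ accordingly. Let $\mcal R_k$ be the set of steps of the remote tasks whose reducer is $k$. The sets $\mcal R_k$ partition the steps, and $\mcal A_k\cap\mcal R_k=\emptyset$. The \emph{level} of a step $e$ is $d_e=|\{k:e\in\mcal A_k\}|\in[0:r]$, which is a function of $X$. For a set $\mcal S$ of steps, $\mcal S^g$, $\mcal S^{\ge g}$ and $\mcal S^{>g}$ denote its members of level $g$, at least $g$, and above $g$. For a fixed value $x$ of $X$, define
\begin{align*}
\kappa(\mcal S)&=D\big(P_{\mathbf W_{\mcal S}|X=x}\,\|\,P_{\mathbf W_{\mcal S}}\big),\\
\kappa(\mcal S|\mcal C)&=\kappa(\mcal S\cup\mcal C)-\kappa(\mcal C)\ge0 .
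\end{align*}
Order the steps by decreasing level, breaking ties in a fixed way. Let $\lambda_e=\kappa(\{e\}\,|\,\text{steps before }e)$ and $\lambda(\mcal S)=\sum_{e\in\mcal S}\lambda_e$. Expectations of these quantities are over $X$. We make four observations.

\noindent\textbf{Obs. 1.} Step $e$ is executed at least $\max(d_e,1)$ times, so $\E\sum_e(d_e-1)^+\le tMm$.

\noindent\textbf{Obs. 2.} The $\lambda_e$ telescope, so $\E\sum_e\lambda_e=I(\mathbf W;X)\le ML$ by~\eqref{eq:info}.

\noindent\textbf{Obs. 3.} Since the steps are independent, for disjoint $\mcal S,\mcal C,\mcal C'$ we have
\[
\kappa(\mcal S|\mcal C\cup\mcal C')-\kappa(\mcal S|\mcal C)=I(\mathbf W_{\mcal S};\mathbf W_{\mcal C'}|\mathbf W_{\mcal C},X{=}x).
\]
In particular, $\kappa(\mcal S|\mcal C)$ is nondecreasing in $\mcal C$.

\noindent\textbf{Obs. 4.} If all steps of $\mcal S$ have level $g$ and all steps of $\mcal C$ have higher levels, then $\kappa(\mcal S|\mcal C)\le\lambda(\mcal S)$. Indeed, add the steps of $\mcal S$ one at a time in the chosen order. Each is conditioned on a subset of its predecessors, and Obs.~3 applies.

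\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:ach}. For the lower bound, fix a server $k$ and write $\mcal A=\mcal A_k$ and $\mcal R=\mcal R_k$. Let $\mcal T_1,\mcal T_2,\dots$ be the step sets of its remote tasks, and let $\mcal C_i=\mcal A\cup\mcal T_1\cup\dots\cup\mcal T_{i-1}$. To the $i$-th task we associate
\[
W=\mathbf W_{\mcal T_i},\quad U=X,\quad Z_g=\mathbf W_{\mcal C_i^g},\quad \mcal E_g=\mcal T_i^{\ge g}.
\]
Every step of $\mcal A$ has level at least $1$, so $(U,Z)$ determines the outputs of server $k$. Hence this is a plan. Its cost is $\frac1m\E\sum_{e\in\mcal T_i}(d_e-1)^+$, and we call its rate $R_{k,i}$.

Let $J_{i,g}=\kappa(\mcal T_i^{\ge g}|\mcal C_i^{\ge g})$ and $\Delta_{i,g}=J_{i,g}-J_{i,g+1}$. Since $J_{i,r+1}=0$, we have $J_{i,1}=\sum_{g=1}^r\Delta_{i,g}$. The terms of~\eqref{eq:rate} satisfy
\begin{align*}
I(W;U,Z)&\stackrel{(i)}{=}\E\,\kappa(\mcal T_i|\mcal C_i^{\ge1})
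\stackrel{(ii)}{\le}\E\big[J_{i,1}+\lambda(\mcal T_i^0)\big],\\
a_g&\stackrel{(iii)}{=}\E\big[J_{i,g}-\kappa(\mcal T_i^{\ge g}|\mcal C_i^{>g})\big]\\
&=\E\big[\Delta_{i,g}-\kappa(\mcal T_i^{g}|\mcal T_i^{>g}\cup\mcal C_i^{>g})\big]\\
&\stackrel{(iv)}{\ge}\E\big[\Delta_{i,g}-\lambda(\mcal T_i^g)\big],
\end{align*}
where: (i) holds because $\mcal T_i$ and $\mcal C_i$ are disjoint and the steps are independent; (iii) is Obs.~3; and (ii) and (iv) follow from Obs.~4. Consequently,
\begin{equation}\label{eq:one}
R_{k,i}\le\E\Big[\lambda(\mcal T_i)+\sum_{g=1}^r\frac{\Delta_{i,g}-\lambda(\mcal T_i^g)}{g}\Big].
\end{equation}
The sum $\sum_iJ_{i,g}$ telescopes to $\kappa(\mcal R^{\ge g}|\mcal A^{\ge g})$. Hence
\begin{align*}
\sum_i\Delta_{i,g}&=\kappa(\mcal R^g\cup\mcal A^g|\mcal R^{>g}\cup\mcal A^{>g})-\kappa(\mcal A^g|\mcal A^{>g})\\
&\le\lambda(\mcal R^g)+\lambda(\mcal A^g),
\end{align*}
again by Obs.~4. Summing~\eqref{eq:one} over $i$ gives
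\[
\sum_iR_{k,i}\le\E\Big[\lambda(\mcal R_k)+\sum_{e\in\mcal A_k}\frac{\lambda_e}{d_e}\Big].
\]
A step $e$ lies in one of the sets $\mcal R_k$ and in $d_e$ of the sets $\mcal A_k$. By Obs.~2, it follows that $\sum_{k,i}R_{k,i}\le2ML$. Choosing one of these $M$ plans uniformly at random gives a plan of rate at most $2L$, and its cost is at most $t$ by Obs.~1.
\end{proof}

\noindent{\bf Bounds for unrestricted schemes.}
We now allow any $\mu$ and any decoders. Let a finite hint $U$, jointly distributed with $W$, determine a decision tree. Let $Y$ be its path on $W$, i.e., the list of executed steps and their outcomes. Define
\[
\Gamma(s)=\inf\ \big[I(W;U)+H(V|U,Y)\big],
\]
where the tree must execute at most $sm$ steps on average. The function $\Gamma$ is nonincreasing, and it is convex by time sharing.

\begin{prop}\label{prop:sum}
Consider $n$ i.i.d.\ tasks with outcomes $W^{(1)},\dots,W^{(n)}$. Let a finite random variable $\Omega$ determine a decision tree on all their steps, which executes at most $snm$ steps on average and repeats none. If $\Omega$ and the path $\Pi$ of the tree determine all $n$ values, then $I(W^{(1)},\dots,W^{(n)};\Omega)\ge n\Gamma(s)$.
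\end{prop}
\begin{proof}
Let $\Pi_b$ be the part of $\Pi$ in task $b$, and let $V_b=f(W^{(b)})$. By the chain rule, $P(\Pi_b=\pi)=\alpha_b(\pi)\beta_b(\pi)$. Here $\alpha_b$ is the product of the probabilities of the successive choices in $\pi$ (the next step, or stopping), and $\beta_b$ is the product of those of the successive outcomes. Each is conditioned on all that precedes it in $\pi$.

Build a random tree for task $b$ by making the choice at each node independently with these probabilities, and stopping at nodes of probability zero. Let $\Lambda_b$ be its law. It has $\pi$ as a complete path with probability $\alpha_b(\pi)$. Draw $U_b$ from $\Lambda_b$ conditioned on having the complete path $\Pi_b$, so that the path of $U_b$ on $W^{(b)}$ is $\Pi_b$. If $\pi$ is the path of $u$ on $w$, then $P(u|w)/\Lambda_b(u)=P(\pi|w)/\alpha_b(\pi)$ whenever $P(u|w)>0$. Hence
\begin{align*}
I(W^{(b)};U_b)&\le\E\ln\frac{P(\Pi_b|W^{(b)})}{\alpha_b(\Pi_b)}\\
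&=I(W^{(b)};\Pi_b)+\E\ln\beta_b(\Pi_b).
\end{align*}
Add $H(V_b|U_b,\Pi_b)\le H(V_b|\Pi_b)$, sum over $b$, and use the convexity of $\Gamma$. With $I_0=I(W^{(1)},\dots,W^{(n)};\Omega)$, we get
\begin{align*}
n\Gamma(s)&\le\sum_bI(W^{(b)};\Pi_b,V_b)+\sum_b\E\ln\beta_b(\Pi_b)\\
&\stackrel{(i)}{\le}I_0+H(\Pi|\Omega)+\E\ln\prod_b\beta_b(\Pi_b)\stackrel{(ii)}{\le}I_0 .
\end{align*}
Here (i) holds because the tasks are independent and $(\Pi_b,V_b)$ is a function of $(\Omega,\Pi)$. For (ii), fix $\Omega$. The product has one factor for each node on the path $\Pi$, taken from a distribution on the outcomes at that node. It therefore sums to at most one over the possible paths, and Gibbs' inequality applies.
\end{proof}

\begin{thm}\label{thm:adaptive}
For every $\mu$, $f$, $t\ge0$, $p\in(0,1]$ and $g\in[2:r]$,
\[
p\,\Gamma\big(p(1+t)\big)\le L^\star(r,t)\le\Gamma\Big(\frac{t}{g-1}\Big)+\frac Hg .
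\]
\end{thm}
\begin{proof}
For the upper bound, take a hint and a tree that are admissible for $\Gamma(t/(g-1))$. Let $\mcal E_2=\dots=\mcal E_g$ be the steps of the tree, and let the other sets be empty. Let $Z_g=V$, and let the other layers be constant. This tree plan has cost at most $t$ and rate $I(W;U)+H(V|U,Y)+I(Y;V|U)/g$. Proposition~\ref{prop:ach} gives the bound.

For the lower bound, select each server independently with probability $p$, and call a remote task \emph{hidden} if its reducer is selected. Condition on the selection, on $\omega$ and on the outcomes of all other tasks. The hidden tasks remain i.i.d. Given the transcript, replay the selected servers one after another, looking up a hidden step whenever it is executed for the first time. This is a decision tree that finds all hidden values, so Proposition~\ref{prop:sum} applies with the transcript as $\Omega$.

On average there are $pM$ hidden tasks. Consider a step of a remote task that is executed by $G$ servers. None of them is its reducer, so it is looked up with probability at most $p\cdot pG$. Hence at most $p^2(1+t)Mm$ steps are looked up on average. Averaging over the conditioning, and using~\eqref{eq:info} and the convexity of $\Gamma$, we obtain $ML\ge pM\,\Gamma(p(1+t))$.
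\end{proof}

\begin{cor}\label{cor:free}
For any sequence of problems $(\mu,f,r)$ with $r\to\infty$, the following are equivalent:

\noindent (a) $L^\star(r,t)/H\to0$ for some fixed $t$;

\noindent (b) $L^\star(r,t)/H\to0$ for every fixed $t>0$;

\noindent (c) $\Gamma(s)/H\to0$ for every fixed $s>0$.
\end{cor}
\begin{proof}
The lower bound with $p=\min\{1,s/(1+t)\}$ shows that (a) implies (c). If (c) holds, the upper bound gives $\limsup L^\star(r,t)/H\le1/g$ for every $g$, which is (b). Clearly (b) implies (a).
\end{proof}

\begin{rem}
Theorem~\ref{thm:adaptive} does not determine $L^\star$ within a constant factor. We have no such characterization for unrestricted decoders and general $f$. Theorem~\ref{thm:closed} gives one for $m=1$.
\end{rem}

\section{Explicit Trade-off Curves}
\noindent{\bf Linear maps.}
Let $W$ be uniform on $\mathbb F^m$, where $\mathbb F$ is a finite field, and let $f(W)=AW$ with $A$ of rank $n$. Let $\nu(\mcal E)$ be the dimension of the space of vectors in the row space of $A$ that are supported in $\mcal E$. For these maps the best plans use a hint that is independent of the data.

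\begin{prop}\label{prop:linear}
For such a linear map,
\[
\frac{\Phi(r,t)}{\ln|\mathbb F|}=n-\max\ \sum_{g=2}^r\frac{\E\,\nu(\mcal E_g)}{g(g-1)},
\]
where the maximum is over random chains $\mcal E_r\subseteq\dots\subseteq\mcal E_2$ with $\sum_g\E|\mcal E_g|\le tm$.
\end{prop}
\begin{proof}
Use logarithms to base $|\mathbb F|$. For a plan, put $I_0=I(W;U,Z)\ge n$ and $a_{\ge g}=\sum_{h=g}^ra_h$. Since $1-\frac1h=\sum_{g=2}^h\frac1{g(g-1)}$, the rate is
\begin{equation}\label{eq:abel}
R=\frac{I_0}{r}+\sum_{g=2}^r\frac{I_0-a_{\ge g}}{g(g-1)} .
\end{equation}
The sets are nested, so $a_{\ge g}\le I(Y_g;Z|U)$. Hence
\begin{align*}
I_0-a_{\ge g}&\ge H(W)-H(Y_g|U)-H(W|U,Z,Y_g)\\
&\ge n-\E\,\nu(\mcal E_g).
\end{align*}
The last step uses $H(Y_g|U)\le\E|\mcal E_g|$, and the fact that knowing $AW$ and $Y_g$ puts $n-\nu(\mcal E_g)$ independent linear constraints on the other $m-|\mcal E_g|$ coordinates. Substituting in~\eqref{eq:abel} gives the lower bound. Equality holds when $U$ is the chain, drawn independently of $W$, $Z_1=AW$, and $Z_g$ for $g\ge2$ lists the values at $W$ of the row-space vectors supported in $\mcal E_g$.
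\end{proof}

For $A=I$ we have $\nu(\mcal E)=|\mcal E|$. Let $x_g$ be the average fraction of steps that lie in exactly $g-1$ sets of the chain. Then $\Phi/H$ is the minimum of $\sum_gx_g/g$ subject to $x_g\ge0$, $\sum_gx_g=1$ and $\sum_ggx_g\le1+t$. With $z_g=Mx_g/g$, this is the linear program of~\cite{EKF}. The inverse-linear curve is thus the curve of the identity map.

\medskip
\noindent{\bf Indivisible values.}
Let $m=1$ and $V=W$, so that every recomputation is paid in full. The law $P$ of $V$ is arbitrary. Put $\imath(v)=\ln(1/P(v))$, $\imath=\imath(V)$, $c=1+t$, and
\[
\Psi=\frac Hr+\frac{(\E\sqrt{\imath})^2}{c}+\E\ln\Big(1+\frac{\imath}{c}\Big).
\]

\begin{thm}\label{thm:closed}
For $m=1$, $V=W$, every $P$, every $r$ and every $t>0$,
\[
\Psi/8\le L^\star(r,t)\le L^\star_s(r,t)\le11(1+1/t)\,\Psi .
\]
\end{thm}
\begin{proof}
For the upper bound, let $U$ determine a level $G\in[1:r]$. Take $\mcal E_g=\{1\}$ for $g\le G$ and $\mcal E_g=\emptyset$ otherwise. Take $Z_G=V$ and leave the other layers blank. This plan has cost $\E[G-1]$ and rate
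\begin{equation}\label{eq:level}
I(V;U)+\sum_uP(u)\frac{H(V|U{=}u)}{G(u)}\le I(V;U)+\E\frac{\imath}{G}.
\end{equation}
Let $a=\E\sqrt{\imath}$, and let $j(v)$ be the largest integer with
\[
2^{j(v)}\le\max\big\{1,\min\{\imath(v)/c,\sqrt{\imath(v)}/a\}\big\}.
\]
Let $J$ be independent of $V$, with $P(J=j)=\frac34 4^{-j}$ for $j\ge0$. Set $U=j(V)+J$ and $G=\min\{r,1+\lfloor t2^U/3\rfloor\}$. Since $\E2^{j(V)}\le2$ and $\E2^J=3/2$, the cost is at most $t$. Comparing the law of $U$ given $V$ with that of $J$ gives
\[
I(V;U)\le\E\,j(V)\ln4\le2\,\E\ln(1+\imath/c).
\]
Moreover, $1/G\le1/r+3\cdot2^{-j(V)}/t$, and
\[
\imath\,2^{-j(V)}\le2\min\{\imath,c\}+2a\sqrt{\imath}.
\]
We also have $\min\{\imath,c\}\le c\log_2(1+\imath/c)$. So~\eqref{eq:level} is at most
\[
\frac Hr+\frac{6a^2}{t}+\Big(2+\frac{6c}{t\ln2}\Big)\E\ln\Big(1+\frac{\imath}c\Big)\le\frac{11c}{t}\Psi .
\]

For the lower bound, fix any scheme and give the servers independent uniform times in $[0,1]$. Given $X$, replay the servers in order of time. After a server is replayed, its outputs are known. A remote value is \emph{looked up} if a replayed server computes it while it is still unknown. Given $X$ and the times, this is a decision tree that determines $\mathbf W$. Hence, for any family of distributions $q(\cdot|s)$, Gibbs' inequality bounds $H(\mathbf W|X)$ by the expected sum of $-\ln q(v|s)$ over all values $v$ looked up, where $s$ is the time of the look-up.

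Pick a remote task uniformly. Let $V$ be its value, $G\in[1:r]$ the number of servers that compute it, and $\sigma$ the earliest of their times. We have $\E G\le c$, so the density of $\sigma$ is at most $c$. The value is looked up exactly when $\sigma$ precedes the time of its reducer, and that time is independent of $(V,\sigma)$. By~\eqref{eq:info},
\begin{equation}\label{eq:order}
L\ge H-\frac{H(\mathbf W|X)}M\ge\E\big[\imath+(1-\sigma)\ln q(V|\sigma)\big].
\end{equation}
Taking $q(\cdot|s)=P$ gives
\begin{equation}\label{eq:static}
L\ge\E[\sigma\imath]=\E\frac{\imath}{G+1}.
\end{equation}
Thus $L\ge H/(2r)$, and $L\ge(\E\sqrt{\imath})^2/(2c)$ by the Cauchy--Schwarz inequality.

Next, let $x(v)=\imath(v)/(2c)$ and $\theta(v)=\ln(1+x(v))\le\imath(v)/2$. Take
\[
q(v|s)=\frac{P(v)e^{\varphi(v,s)}}{S(s)},\quad
\varphi(v,s)=\Big(\theta(v)-\frac{s\,\imath(v)}2\Big)^+,
\]
where $S(s)\ge1$ is the normalizing constant. For $s\in[0,1]$ we have $s\imath+(1-s)\varphi\ge\theta+s(\imath/2-\theta)\ge\theta$. Also,
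\[
\E\ln S(\sigma)\le c\int_0^1(S(s)-1)\,ds\le\E\frac{e^\theta-1-\theta}{x},
\]
where $x$ and $\theta$ are evaluated at $V$. Substituting in~\eqref{eq:order} yields
\begin{equation}\label{eq:log}
L\ge\E\big[(1+1/x)\ln(1+x)-1\big].
\end{equation}
Since $\ln(1+x)\ge2x/(2+x)$, the bracket is at least $\frac12\ln(1+x)\ge\frac14\ln(1+\imath/c)$. The three terms of $\Psi$ are therefore at most $2L$, $2L$ and $4L$.
\end{proof}

Our last result concerns expensive tests that rarely succeed, as in search and matching jobs.

\begin{cor}\label{cor:rare}
Let $m=1$, let $V=W$ be Bernoulli$(\rho)$, and let $r\ge\ln(1/\rho)$. For fixed $t>0$ and $\rho\to0$, both $L^\star(r,t)$ and $L^\star_s(r,t)$ equal $\rho\big(\ln\ln(1/\rho)+O(1)\big)$. Any scheme with overhead at most $t$ whose computations do not depend on the data has $L\ge\rho\ln(1/\rho)/(t+2)$.
\end{cor}
\begin{proof}
Let $\ell=\ln(1/\rho)$. The bracket in~\eqref{eq:log} is nonnegative, and the event $V=1$ alone contributes at least $\rho(\ln(\ell/(2c))-1)$.

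For the upper bound, let $U=1$ whenever $V=1$. When $V=0$, let $U=1$ with probability $\delta=t/(2\ell)$, and $U=0$ otherwise. Let $G=\lceil\ell\rceil$ if $U=1$, and $G=1$ if $U=0$. The cost is at most $(\rho+\delta)\ell\le t$ for small $\rho$. Comparing with the Bernoulli$(\delta)$ law gives $I(V;U)\le\rho\ln(1/\delta)$. Since $H(V|U{=}0)=0$, the sum on the left of~\eqref{eq:level} is at most $H/\ell=O(\rho)$.

If the computations do not depend on the data, then $G$ is independent of $V$ in~\eqref{eq:static}. Jensen's inequality gives $L\ge H/(t+2)\ge\rho\ell/(t+2)$.
\end{proof}

\end{document}
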